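# Near-Optimal Regret for Repeated Contracting with Limited Liability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a principal who, in each of $T$ rounds, hires one of $k$ long-lived strategic agents or takes an outside option. He observes only the resulting return and may never charge an agent. His benchmark is the profit from giving the best agent a guaranteed linear contract. The best known policy regret for this problem (Collina et al., 2024) is of order $T/\mathrm{polylog}(T)$, because it relies on a monotone algorithm with no swap regret. We improve it to $O(\sqrt{kT\log T})$, which is optimal up to the factor $\sqrt{\log T}$.

Our mechanism pays the agents out of escrow accounts derived from a mirror descent potential. Every payment is nonnegative, and the expected total equals the linear contract plus a fixed fee, so incentives are preserved exactly. Randomly rescaling the importance weights lets us prove that the hiring rule is monotone. We also determine the trade-off between the fee and the regret up to one logarithmic factor.

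## 1 Introduction

Contracts let a principal pay for results when he cannot observe effort. The simplest is the *linear contract*, which gives the agent a fixed share of the return and is known to be robustly optimal (Carroll, 2015). We consider a repeated setting with competition. For example, an endowment may choose in every period among several fund managers and an index fund, with returns measured relative to the index.

Collina et al. (2024) showed that the principal can use a bandit algorithm here, provided it has two properties besides low regret. First, it must be *monotone*: a higher return must never reduce an agent's chance of being hired later. Otherwise she might gain by shirking. Second, no agent's total return over her own rounds may be very negative. A linear contract would require her to cover a share of that loss, and *limited liability* forbids this.

The known way to obtain both properties is very slow. Collina et al. (2024) derive the second from a swap regret guarantee, and they show that the classical algorithm of Blum and Mansour (2007) is not monotone. They therefore use the algorithms of Dagan et al. (2024) and Peng and Rubinstein (2024), whose guarantees need $\exp(\Omega(1/\epsilon))$ rounds to reach average regret $\epsilon$. Ordinary bandits need only $O(k/\epsilon^2)$ rounds. This gap raises the following question:

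***Can a principal achieve $\widetilde O(\sqrt{kT})$ policy regret against strategic agents without ever charging them?***

**Table 1: Policy regret against the best guaranteed linear contract.** All upper bounds concern non-responsive strategies (Section 2.2).

| Mechanism | Limited liability | Incentives of the linear contract | Policy regret |
|---|---|---|---|
| Collina et al. (2024), via external regret | No | Exact | $\widetilde O(k^{1/3}T^{2/3})$ |
| Collina et al. (2024), via swap regret | Yes | Approximate | $T/\mathrm{polylog}(T)$ |
| Algorithm 2 (**this work**) | **Yes** | **Exact** | $O(\sqrt{kT\log T})$ |
| Lower bound (Theorem 5.2) | Yes | Any | $\Omega(\sqrt{kT})$ |

We show that he can, and that swap regret is not needed. Our hiring rule is mirror descent over *sub*-probability vectors, with the unused probability going to the outside option. The potential of this algorithm splits into one nonnegative account per agent. The projection step only withdraws from these accounts, so the withdrawals can serve as payments.

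The harder task is monotonicity. Changing one return alters all later sampling probabilities, and with them the noise in every agent's estimates. We multiply each importance weight by an independent uniform variable, which lets us differentiate the future of the algorithm along sample paths. The derivative has the correct sign except on a very rare event. A small random trial then compensates for that event.

### 1.1 Related Work

**Repeated Contracts.** Chassang (2013) approximates linear contracts under limited liability for a single agent whose returns are always observed. He does so by keeping track of what the agent is owed. Collina et al. (2024) extend this approach to competing agents and bandit feedback. The model, the benchmark and the use of monotonicity to induce effort are theirs. Braverman et al. (2019) show that strategic arms that react to one another can collude against no-regret algorithms.

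**Monotone Bandits.** Monotonicity was first studied for pay-per-click auctions, where it is required with respect to an arm's bid. Babaioff et al. (2014) obtain $\widetilde O(k^{1/3}T^{2/3})$ regret for adversarial clicks, and Babaioff et al. (2015) obtain square-root regret for stochastic clicks. The adversarial problem posed by Slivkins (2011) was recently treated for general $k$ in arXiv:2612.32604, which credits the two-arm solution to Omar (2026). To our knowledge, these works do not control the total return of each individual arm. Our contribution is to do so while keeping monotonicity in every individual return.

**Techniques.** Our regularizer is the Tsallis–Shannon hybrid of Zimmert and Seldin (2020). Our payments cancel the negative part of an unbiased estimator by a term of known mean, a device used in the magnitude-reduced estimator of Dai et al. (2023). Differentiating along sample paths is classical in simulation (Glasserman, 1991). Nissim et al. (2012) make an approximate incentive guarantee exact by mixing in a mechanism with strict incentives, and our last step is of this kind.

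## 2 Preliminaries

**Notation.** We write $[k]=\{1,\dots,k\}$, $x_+=\max\{x,0\}$ and $L=\ln T$. The vector $e_i$ is the $i$-th standard basis vector and $\mathbf 1$ is the all-ones vector. We assume $T\ge3$.

### 2.1 Monotone and Solvent Mechanisms

In round $t$, a mechanism chooses $I_t\in\{0,1,\dots,k\}$ and observes a return $R_t\in[-1,1]$. It then makes a payment $P_t(j)$ to each agent $j\in[k]$. Option $0$ is the outside option and always returns $0$.

A *table* $r\in[-1,1]^{T\times k}$ describes an oblivious environment: given the past and $I_t=i$, the return has mean $r_t(i)$. We set $r_t(0)=0$. The regret on $r$ is
$$
\mathcal R_T(r)=\max_{0\le i\le k}\sum_{t=1}^T r_t(i)-\mathbb E\sum_{t=1}^T R_t .
$$

**Definition 2.1 (Monotonicity).** A mechanism is *monotone* if $\pi_t(i;r)=\Pr[I_t=i]$ depends on the environment only through the table $r$, and is nondecreasing in $r_s(i)$, for all $i\in[k]$ and $s<t$.

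**Definition 2.2 (Solvency).** A mechanism is *$D$-solvent* if all payments are nonnegative on every run and
$$
\mathbb E\sum_{t=1}^T P_t(j)=D+\mathbb E\sum_{t=1}^T\mathbb 1[I_t=j]\,R_t\qquad\text{for every }j\in[k].
$$
This must hold however the returns are generated, including adaptively. We call $D$ the *fee*.

### 2.2 The Contracting Game

Nature fixes states $y_1,\dots,y_T$ in a finite set $\mathcal Y$. The principal does not observe them. If agent $i$ is hired in round $t$, she chooses a hidden effort $a\in[0,1]$ at a continuous cost $c_i(a)$. Her return then has mean $\mu_i(a,y_t)$, which is continuous and nondecreasing in $a$. We set $\mu_0=0$.

Fix a share $\alpha\in(0,1)$. The linear contract pays the hired agent $\alpha R_t$. A mechanism instead pays each agent $j$ the amount $\alpha P_t(j)$. Each agent maximizes her expected pay minus her expected cost, under her own full-support belief on $\mathcal Y^T$. These beliefs may be wrong.

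Following Collina et al. (2024), we consider *non-responsive* strategies. These are efforts $a_{i,t}(y_{<t})$ that depend on past states but not on past play. Under the linear contract, agent $i$ expects the one-round surplus
$$
g_{i,t}(a;y_{<t})=\alpha\,\mathbb E_i[\mu_i(a,y_t)\mid y_{<t}]-c_i(a).
$$
If she were guaranteed that contract in every round, she would maximize this quantity. Let $a^*_{i,t}(y_{<t})$ be its smallest maximizer.

**Definition 2.3 (Policy regret).** On a state sequence $y$, the principal's policy regret is
$$
\mathcal P_T(y)=(1-\alpha)\max_{0\le i\le k}\sum_{t=1}^T\mu_i(a^*_{i,t},y_t)-\mathbb E\sum_{t=1}^T\Big(R_t-\alpha\sum_{j=1}^kP_t(j)\Big).
$$

Monotonicity motivates an agent only if she wants to be hired. We call a strategy *admissible* if $g_{i,t}(a_{i,t}(y_{<t});y_{<t})\ge0$ at every history, so that she never works at an expected loss. We assume that every agent has an admissible strategy.

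## 3 $\widetilde O(\sqrt{kT})$ Regret with Nonnegative Payments via Escrow Accounts

Low regret does not imply solvency. Suppose two agents have mean returns $(1,\frac12)$ for $T/2$ rounds, then $(-1,0)$ for $T/4$ rounds, and then $(-1,-\frac12)$ for $T/4$ rounds. An algorithm that follows the cumulative leader hires the second agent essentially only in the last phase. Her total return is about $-T/8$, so the fee would have to be linear in $T$.

We therefore measure every agent against a common high-water mark that never decreases. Choose a real parameter $n$ with $k\le n\le T/(2L)$. The main case is $n=k$. Set
$$
\gamma=\frac LT,\qquad \kappa=1-k\gamma\ge\frac12,\qquad \eta=\frac1{40\sqrt{LT}},\qquad \theta=\sqrt{\frac L{nT}} .
$$
Let $f:\mathbb R\to(0,\infty)$ be the inverse of the increasing function $\psi$ below, and define $F$ by
$$
\psi(p)=\frac{\ln p}{\theta}-\frac{2}{\eta\sqrt p},\qquad F(u)=\frac{f(u)}{\theta}+\frac{2\sqrt{f(u)}}{\eta}.
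$$
Direct differentiation gives
$$
F'=f,\qquad 0<f'\le\min\{\theta f,\ \eta f^{3/2}\}.\tag{1}
$$
An agent with score $u$ is hired with probability $f(u)+\gamma$, and her account holds $F(u)>0$.

> **Algorithm 1: Hiring with Escrow Accounts**
>
> Set $u_1(j)=\psi(1/(2n))$ for all $j\in[k]$. For $t=1,\dots,T$:
>
> 1. Let $p_t(j)=f(u_t(j))$ and $q_t(j)=p_t(j)+\gamma$. Hire $j$ with probability $q_t(j)$. With the remaining probability, take the outside option.
> 2. Observe $R_t$. Draw $X_t\in\{-1,1\}$ with mean $R_t$, and independently draw $Z_t\sim\mathrm{Unif}[0,2]$.
> 3. Set $\hat r_t(j)=\mathbb 1[I_t=j]\,Z_tX_t/q_t(j)$ and $v_t=u_t+\hat r_t$.
> 4. Let $\tau_t$ be the least $\tau\ge0$ with $\sum_jf(v_t(j)-\tau)\le\kappa$. Set $u_{t+1}=v_t-\tau_t\mathbf 1$.
> 5. Pay each agent $j$
> $$P_t(j)=F(u_t(j))-F(u_{t+1}(j))+q_t(j)\hat r_t(j)+\gamma|\hat r_t(j)|+\theta q_t(j)\hat r_t(j)^2.\tag{2}$$
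> If $t=T$, add the closing balance $F(u_{T+1}(j))$ to this payment.

The initialization and Step 4 ensure that $\sum_jp_t(j)\le\kappa$, so Step 1 is well defined. The high-water mark is $\sum_{s\le t}\tau_s$.

In (2), the term $q_t(j)\hat r_t(j)$ is an unbiased estimate of $\mathbb 1[I_t=j]R_t$. The last two terms cover the forced exploration and the curvature of $F$. Their conditional means are the constants $\gamma$ and $4\theta/3$, so they have no effect on incentives.

**Lemma 3.1.** *On every run of Algorithm 1, $P_t(j)\ge0$ for all $t$ and $j$. Moreover, $\sum_jP_t(j)\ge\kappa\tau_t$.*

**Theorem 3.2.** *Algorithm 1 is $D$-solvent with*
$$
D=F\big(\psi(\tfrac1{2n})\big)+T\big(\gamma+\tfrac43\theta\big),\qquad 1\le D\le60\sqrt{TL/n}.
$$
*On every table, its regret is at most $175\sqrt{nTL}$.*

*Proof sketch.* The account terms in (2) telescope, which gives the payment identity. Scores are bounded above, so the high-water mark keeps up with every agent's estimated total return. By Lemma 3.1, the total payment is at least $\kappa$ times the final mark. By solvency, its expectation is the principal's expected total return plus $kD$. Comparing the two bounds the regret. Appendix B gives the full proofs. ∎

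**Remark 3.3.** The randomization exposes the agents to little risk. An agent's total payment differs from $D+\sum_t\mathbb 1[I_t=j]R_t$ by at most $4\sqrt T$ in root mean square (Appendix B.3).

## 4 Ensuring Monotonicity via Dithered Importance Weights

We now explain the multiplier $Z_t$. Without it, an arbitrarily small change in $q_t(j)$ can switch on an update of size $1/q_t(j)$. With it, the importance weight has the same law as
$$
\omega(\zeta,q)=\frac2q\Big(1-\frac\zeta q\Big)_+,\qquad \zeta\sim\mathrm{Unif}[0,1],\quad q=q_t(j).
$$
This weight is Lipschitz in $q\ge\gamma$. Its mean is always $1$, so its derivative in $q$ has mean zero. Consequently, a perturbation of one score spreads to the other scores only through a martingale and a common shift.

**Lemma 4.1.** *Under Algorithm 1, for all $i\in[k]$ and $s<t$, the probability $\pi_t(i;r)$ is affine in $r_s(i)$ with slope at least $-2kT^{-6}$.*

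*Proof sketch.* Raise agent $i$'s score infinitesimally in round $s$. Up to a common shift, the derivative of the later score vector is $e_i+M$ for a martingale $M$. By (1), each coordinate of $M$ accumulates variance of order $\eta^2T$, which is a small multiple of $1/\log T$. So with high probability $\|M\|_\infty\le\frac12$ throughout.

On that event, agent $i$ has the largest derivative in every round. When Step 4 is active it subtracts a weighted average of the derivatives, so her derivative stays nonnegative. Appendix C justifies the differentiation and bounds the contribution of the remaining event. ∎

The possible negative slope is small enough to be cancelled by a rarely used trial.

> **Algorithm 2: Monotone Hiring with Escrow Accounts**
>
> With probability $1-1/T$, run Algorithm 1. Otherwise:
>
> 1. Draw an agent $i$ and a pair of rounds $s<t$ uniformly at random.
> 2. Hire $i$ in round $s$, and hire her again in round $t$ if $X_s=1$. Here returns are rounded to signs as in Algorithm 1. Take the outside option in all other rounds.
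> 3. In round $T$, pay each agent $j$ the amount $D+\sum_{m:I_m=j}X_m$.

**Theorem 4.2.** *For $k\le n\le T/(2\ln T)$, Algorithm 2 is monotone and $D$-solvent, with*
$$
D\le60\sqrt{\frac{T\ln T}{n}}\qquad\text{and}\qquad\max_r\mathcal R_T(r)\le180\sqrt{nT\ln T}.
$$

## 5 Optimal Policy Regret for the Contracting Game

Theorem 4.2 supplies both properties that the contracting game needs.

**Theorem 5.1.** *Let $T\ge2k\ln T$, and let the principal use Algorithm 2 with $n=k$. Then no agent is ever charged, and the following hold.*

1. *Under every strategy profile, each agent's expected utility is $\alpha D$ plus her expected utility under the linear contract with the same hiring rule.*
2. *If the agents use non-responsive strategies with $a_{i,t}\ge a^*_{i,t}$ at every history, then*
$$\mathcal P_T(y)\le180\sqrt{kT\ln T}\qquad\text{for every }y\in\mathcal Y^T.$$
3. *In the game with admissible non-responsive strategies, every strategy that violates $a_{i,t}\ge a^*_{i,t}$ is strictly dominated. This game has a mixed Nash equilibrium, and the bound in Part 2 holds in all of its equilibria.*

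Part 3 is a self-contained version of the effort argument of Collina et al. (2024). They derive the same effort inequality from monotonicity for the non-responsive equilibria of their model, and Part 2 applies whenever that inequality holds. If $T<2k\ln T$, never hiring anyone already gives policy regret at most $T\le\sqrt{2kT\ln T}$.

Neither the regret nor the fee can be improved by more than a logarithmic factor, even if monotonicity is dropped.

**Theorem 5.2.**

1. *If $2\le k\le T$, every mechanism with nonnegative payments has policy regret at least $(1-\alpha)^2\sqrt{kT}/10$ on some instance, whatever the agents do.*
2. *If a $D$-solvent mechanism has regret at most $B\in(0,T/8]$ on every table, then $D\ge T/(24B)$.*

Thus the product of the fee and the regret must be $\Omega(T)$. Theorem 4.2 attains $O(T\log T)$ for every allowed $n$. Both theorems of this section are proved in Appendix D.

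## 6 Conclusion

We showed that repeated contracting with limited liability admits the regret rate of ordinary adversarial bandits, up to a factor $\sqrt{\log T}$. The previous guarantee was $T/\mathrm{polylog}(T)$. The mechanism uses a mirror descent potential as a system of accounts, and dithered importance weights to obtain monotonicity.

Like the earlier guarantee, ours concerns non-responsive strategies. Extending it to agents who react to their own hiring history would be valuable. We also leave open whether the logarithmic factor is necessary, and whether a monotone algorithm can achieve a polynomial rate for full swap regret.

---

# Supplementary Materials

## A Auxiliary Lemmas

**Lemma A.1 (Freedman, 1975).** *Let $(S_m)$ be a martingale with $S_0=0$. Suppose its increments have absolute value at most $b$, and its conditional variances sum to at most $\sigma^2$. Then, for $h>0$,*
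$$
\Pr\Big[\max_m|S_m|\ge h\Big]\le2\exp\Big(-\frac{h^2}{2(\sigma^2+hb/3)}\Big).
$$

Call a map $G$ between Euclidean spaces *regular* if it is locally Lipschitz and the one-sided derivative
$$
G'(x;d)=\lim_{h\downarrow0}\frac{G(x+hd)-G(x)}h
$$
exists for all $x$ and $d$.

**Lemma A.2.** *If $G$ and $H$ are regular, so is $H\circ G$, and $(H\circ G)'(x;d)=H'(G(x);G'(x;d))$.*

*Proof.* We have $G(x+hd)=G(x)+hG'(x;d)+o(h)$. Since $H$ is locally Lipschitz, dropping the last term changes its value by $o(h)$. ∎

## B Omitted Proofs in Section 3 (Escrow Accounts)

### B.1 Proof of Lemma 3.1

Fix $t$ and $j$, and write $u,v,p,q,\hat r$ for the corresponding coordinates. By (1), $|(f^{-1/2})'|\le\eta/2$. Also $\eta\sqrt p/q\le\eta/\sqrt\gamma=1/(40L)$. For $|h|\le2/q$ it follows that
$$
f(u+h)^{-1/2}\ge p^{-1/2}\Big(1-\frac{\eta\sqrt p}{q}\Big)\ge\frac{39}{40}\,p^{-1/2}.
$$
Hence $f\le2p$ and $F''=f'\le2\theta p$ between $u$ and $v=u+\hat r$. Taylor's theorem gives
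$$
F(v)\le F(u)+p\hat r+\theta p\hat r^2 .
$$
Substituting into (2) and using $q=p+\gamma$, we obtain
$$
P_t(j)\ge F(v)-F(v-\tau_t)+\gamma(\hat r+|\hat r|)+\theta\gamma\hat r^2\ge\int_0^{\tau_t}f(v-h)\,dh\ge0 .
$$
By the minimality of $\tau_t$, we have $\sum_jf(v_t(j)-h)>\kappa$ for $0\le h<\tau_t$. Summing the integrals over $j$ proves the second claim. ∎

### B.2 Proof of Theorem 3.2

**Solvency.** Let $\mathbb E_t$ denote expectation given everything before round $t$. We have $|X_t|=1$, $\mathbb EZ_t=1$ and $\mathbb EZ_t^2=4/3$. So, however the returns are generated,
$$
\mathbb E_t[q_t(j)\hat r_t(j)]=\mathbb E_t\big[\mathbb 1[I_t=j]R_t\big],\qquad \mathbb E_t|\hat r_t(j)|=1,\qquad \mathbb E_t[q_t(j)\hat r_t(j)^2]=\tfrac43 .
$$
Summing (2) over $t$ and adding the closing balance gives the identity in Definition 2.2. Lemma 3.1 gives nonnegativity. The fee is
$$
D=\frac12\sqrt{\frac T{nL}}+40\sqrt2\,\sqrt{\frac{TL}n}+L+\frac43\sqrt{\frac{TL}n}.
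$$
The bounds on $D$ follow from $1\le L\le\sqrt{TL/(2n)}$.

**Regret.** Fix a table, and let $G=\max_{0\le i\le k}\sum_tr_t(i)\in[0,T]$. For each agent $j$,
$$
u_1(j)+\sum_t\hat r_t(j)-\sum_t\tau_t=u_{T+1}(j)\le\psi(1)<0 .
$$
Since $2n\le T$,
$$
-u_1(j)=\frac{\ln(2n)}\theta+\frac{2\sqrt{2n}}\eta\le C,\qquad\text{where }C=(1+80\sqrt2)\sqrt{nTL}.
$$
The estimates are unbiased, so $\mathbb E\sum_t\tau_t\ge G-C$. If the outside option attains $G$, this holds because $\tau_t\ge0$. Solvency and Lemma 3.1 now give
$$
kD+\mathbb E\sum_tR_t=\mathbb E\sum_{t,j}P_t(j)\ge\kappa(G-C)\ge G-kL-C .
$$
Therefore
$$
\mathcal R_T(r)\le kD+kL+C\le\big(60+2^{-1/2}+1+80\sqrt2\big)\sqrt{nTL}\le175\sqrt{nTL}.\qquad∎
$$

### B.3 Proof of Remark 3.3

The difference is the sum over $t$ of the martingale increments
$$
\mathbb 1[I_t=j](Z_tX_t-R_t)+\gamma\big(|\hat r_t(j)|-1\big)+\theta\big(q_t(j)\hat r_t(j)^2-\tfrac43\big).
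$$
The three terms have conditional second moments at most $\frac43$, $\frac43\gamma\le\frac23$ and $\frac{16}5\theta^2/\gamma\le\frac{16}5$, respectively. The square roots of these bounds sum to less than $4$. ∎

## C Omitted Proofs in Section 4 (Dithered Importance Weights)

Sections C.1 to C.3 concern Algorithm 1. Fix a table $r$, an agent $i$ and rounds $s<t$. Given the past and $I_m=j$, the sign $X_m$ equals $x\in\{-1,1\}$ with probability $(1+xr_m(j))/2$. So the scores form a Markov chain whose law depends only on $r$.

### C.1 Differentiating Along Sample Paths

For $v\in\mathbb R^k$, let $\Lambda(v)$ be the unique solution of $\sum_jf(v(j)-\Lambda)=\kappa$. By the implicit function theorem, $\Lambda$ is smooth. Its gradient $w(v)$ is the probability vector with coordinates proportional to $f'(v(j)-\Lambda(v))$.

Step 4 applies the map $\Pi(v)=v-\tau(v)\mathbf 1$, where $\tau=\Lambda_+$. Both $\tau$ and $\Pi$ are regular, and
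$$
\tau'(v;d)\in\{0,\ \langle w(v),d\rangle\}.\tag{3}
$$

For $m<t$ and $v\in\mathbb R^k$, let $V_m(v)$ be the expectation of $f(u_t(i))$ when the chain starts from $v_m=v$.

Start the chain from an arbitrary $v_s=v$. Along its path, define $\dot v_s=e_i$ and
$$
\dot u_{m+1}=\dot v_m-\tau'(v_m;\dot v_m)\mathbf 1\quad(m\ge s),\qquad \dot v_m(j)=(1+\xi_m(j))\,\dot u_m(j)\quad(m>s),\tag{4}
$$
where
$$
\xi_m(j)=\mathbb 1[I_m=j]\,\frac{2(1-Z_m)X_m\,f'(u_m(j))}{q_m(j)^2}.
$$

**Lemma C.1.** *The function $V_s$ is regular, and $V_s'(v;e_i)=\mathbb E[f'(u_t(i))\,\dot u_t(i)]$.*

*Proof.* We use backward induction. The function $V_{t-1}(v)=f(\Pi(v)(i))$ is regular, and $V_{t-1}'(v_{t-1};\dot v_{t-1})=f'(u_t(i))\dot u_t(i)$.

For $s\le m<t$, define
$$
H_m(u)=V_m(u)+\sum_{j=1}^k\sum_{x=\pm1}\frac{1+xr_m(j)}2\int_0^1\Big[V_m\big(u+x\,\omega(\zeta,q_j)e_j\big)-V_m(u)\Big]d\zeta,\tag{5}
$$
where $q_j=f(u(j))+\gamma$. If $u$ lies in the range of $\Pi$, then $\sum_jq_j\le1$. The substitution $Z=2(1-\zeta/q_j)$ then shows that $H_m(u)=\mathbb E[V_m(v_m)\mid u_m=u]$. Thus $V_{m-1}=H_m\circ\Pi$ for $m>s$.

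Suppose $V_m$ is regular. The integrand in (5) is locally Lipschitz in $u$, uniformly in $\zeta$, because $\omega(\zeta,\cdot)$ is bounded and $2\gamma^{-2}$-Lipschitz on $[\gamma,\infty)$. For $\zeta>q_j$, the integrand vanishes near $u$. For $\zeta<q_j$,
$$
\partial_q\omega(\zeta,q_j)=-\frac2{q_j^2}+\frac{4\zeta}{q_j^3}=\frac{2(1-Z)}{q_j^2}.
$$
By Lemma A.2, the derivative of the integrand in direction $d$ is then
$$
V_m'\Big(u+\frac{xZ}{q_j}e_j;\ d+\frac{2(1-Z)x\,f'(u(j))}{q_j^2}\,d(j)\,e_j\Big)-V_m'(u;d).
$$
Dominated convergence lets us differentiate under the integral, so $H_m$ and $V_{m-1}$ are regular.

Take $u=u_m$ and $d=\dot u_m$. The terms $V_m'(u;d)$ have total coefficient $1-\sum_jq_j$, which is the probability of the outside option. The other terms correspond to hiring each agent $j$. Hence
$$
V_{m-1}'(v_{m-1};\dot v_{m-1})=H_m'(u_m;\dot u_m)=\mathbb E_m\big[V_m'(v_m;\dot v_m)\big].
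$$
Iterating this identity proves the lemma. ∎

### C.2 Bounding the Derivative Process

Since $\mathbb E(1-Z_m)=0$ and $\mathbb E(1-Z_m)^2=\frac13$, inequality (1) gives
$$
\mathbb E_m\xi_m(j)=0,\qquad \mathbb E_m\xi_m(j)^2=\frac{4f'(u_m(j))^2}{3q_m(j)^3}\le\frac43\eta^2,\qquad|\xi_m(j)|\le\frac{2\eta}{\sqrt\gamma}=\frac1{20L}=:b.\tag{6}
$$
For $s\le m<t$, define a vector martingale and its running size by
$$
M_m(j)=\sum_{s<l\le m}\xi_l(j)\dot u_l(j),\qquad N_m=\max_{s\le l\le m}\|M_l\|_\infty,\qquad A_m=1+2N_m .
$$

**Lemma C.2.** *We always have $\|\dot u_{m+1}\|_\infty\le A_m$. If $A_{t-1}\le2$, then $\dot u_t(i)\ge0$.*

*Proof.* Let $\Delta_m=e_i+M_m$ and $\lambda_m=\sum_{l=s}^m\tau'(v_l;\dot v_l)$, with $\lambda_{s-1}=0$. By (4),
$$
\dot v_m=\Delta_m-\lambda_{m-1}\mathbf 1,\qquad\dot u_{m+1}=\Delta_m-\lambda_m\mathbf 1 .
$$
By (3), either $\lambda_m=\lambda_{m-1}$ or $\lambda_m=\langle w(v_m),\Delta_m\rangle$. For $l\le m$, every coordinate of $\Delta_l$ lies in $[-N_m,1+N_m]$. Therefore $\lambda_m$ lies in this interval too, which proves the first claim.

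Now suppose $A_{t-1}\le2$. Then $\Delta_m(i)\ge\frac12\ge\Delta_m(j)$ for all $j\ne i$ and $s\le m<t$. We argue by induction, starting from $\dot v_s(i)=1$. Suppose $\dot v_m(i)\ge0$.

- If $\lambda_m=\lambda_{m-1}$, then $\dot u_{m+1}(i)=\dot v_m(i)\ge0$.
- Otherwise, $\dot u_{m+1}(i)=\Delta_m(i)-\langle w(v_m),\Delta_m\rangle\ge0$.

Since $|\xi_{m+1}(i)|<1$, it follows that $\dot v_{m+1}(i)\ge0$ as well. ∎

**Lemma C.3.** *Let $\delta=2kT^{-6}$. Then $\mathbb E\big[A_{t-1}\mathbb 1[A_{t-1}>2]\big]\le12\delta$.*

*Proof.* Let $\rho_0=s$, so that $A_{\rho_0}=1$. Let $\rho_{l+1}$ be the first $m\in(\rho_l,t)$ with $A_m>2A_{\rho_l}$, or $\infty$ if there is none.

Condition on the history up to a finite $\rho_l$. For $\rho_l<m\le\min\{\rho_{l+1},t-1\}$, Lemma C.2 gives $|\dot u_m(j)|\le A_{m-1}\le2A_{\rho_l}$. For each $j$, consider the martingale
$$
\frac{M_m(j)-M_{\rho_l}(j)}{2A_{\rho_l}},\qquad\text{stopped at }\min\{\rho_{l+1},t-1\}.
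$$
By (6), its increments are bounded by $b$. Its conditional variances sum to at most $\frac43\eta^2T=\frac1{1200L}$.

If $\rho_{l+1}<\infty$, then $\|M_{\rho_{l+1}}\|_\infty>N_{\rho_l}+A_{\rho_l}/2$. So one of these $k$ martingales exceeds $\frac14$ in absolute value. By Lemma A.1, the conditional probability of this is at most
$$
2k\exp\left(-\frac{1/16}{2\big(\frac1{1200L}+\frac1{240L}\big)}\right)=2ke^{-6.25L}\le\delta .
$$
Hence $\Pr[\rho_l<\infty]\le\delta^l$.

Next, $N_m\le N_{m-1}+bA_{m-1}$, so $A_m\le(1+2b)A_{m-1}$. This gives $A_{\rho_{l+1}}\le2(1+2b)A_{\rho_l}\le3A_{\rho_l}$. If $\rho_l$ is the last finite stopping time, we therefore have $A_{t-1}\le2\cdot3^l$.

The event $A_{t-1}>2$ requires $\rho_1<\infty$. Since $2k\le T$, we have $3\delta\le\frac12$. Thus
$$
\mathbb E\big[A_{t-1}\mathbb 1[A_{t-1}>2]\big]\le\sum_{l\ge1}2(3\delta)^l\le12\delta.\qquad∎
$$

### C.3 Proof of Lemma 4.1

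Since $f(u_t(i))\le1$, inequality (1) gives $0<f'(u_t(i))\le\eta$. Lemmas C.1 to C.3 then show that, for every $v\in\mathbb R^k$,
$$
V_s'(v;e_i)\ge-\eta\,\mathbb E\big[A_{t-1}\mathbb 1[A_{t-1}>2]\big]\ge-12\eta\delta\ge-\delta .
$$
The function $V_s$ is locally Lipschitz, so we can integrate along a line:
$$
V_s(u+he_i)-V_s(u-he_i)\ge-2h\delta\qquad\text{for all }u\text{ and }h\ge0.
$$

We have $\pi_t(i;r)=\gamma+\mathbb EH_s(u_s)$. Neither $V_s$ nor the law of $u_s$ depends on $r_s(i)$. By (5), $\pi_t(i;r)$ is therefore affine in $r_s(i)$. Writing $\omega=\omega(\zeta,q_s(i))$, its slope is
$$
\frac12\,\mathbb E\int_0^1\big[V_s(u_s+\omega e_i)-V_s(u_s-\omega e_i)\big]d\zeta\ \ge\ -\delta\,\mathbb E\int_0^1\omega\,d\zeta=-\delta.\qquad∎
$$

### C.4 Proof of Theorem 4.2

**Monotonicity.** In the trial branch, $\Pr[I_t=i]$ is affine in $r_s(i)$ with slope $\big(2k\binom T2\big)^{-1}\ge1/(kT^2)$. By Lemma 4.1, the slope for Algorithm 2 is at least
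$$
\frac1{kT^3}-\frac{2k}{T^6},
$$
which is positive because $2k\le T$.

**Solvency.** In the trial branch, a second hire happens only after $X_s=1$. So every payment is at least $D-1\ge0$. The payment identity holds because $X_m$ has conditional mean $R_m$. Both branches are thus $D$-solvent, and so is their mixture.

**Regret.** The trial branch has probability $1/T$ and regret at most $2T$. It adds at most $2$ to the bound of Theorem 3.2. ∎

## D Omitted Proofs in Section 5 (The Contracting Game)

### D.1 Proof of Theorem 5.1

Nonnegativity of the payments and Part 1 are immediate from $D$-solvency.

**Part 2.** A state sequence $y$ and a non-responsive profile determine the table $r^y_t(i)=\mu_i(a_{i,t}(y_{<t}),y_t)$. By solvency, the principal's expected profit is $(1-\alpha)\mathbb E\sum_tR_t-\alpha kD$. Since $a_{i,t}\ge a^*_{i,t}$, we have $r_t^y(i)\ge\mu_i(a^*_{i,t},y_t)$. Therefore
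$$
\mathcal P_T(y)\le(1-\alpha)\mathcal R_T(r^y)+\alpha kD\le180\sqrt{kT\ln T}.
$$

**Part 3.** The probability $\pi_t(i;r^y)$ depends on $y$ only through $y_{<t}$. So agent $i$'s expected utility is
$$
\alpha D+\mathbb E_i\sum_t\pi_t(i;r^y)\,g_{i,t}\big(a_{i,t}(y_{<t});y_{<t}\big).\tag{7}
$$
Take an admissible strategy and replace every $a_{i,t}$ by $\max\{a_{i,t},a^*_{i,t}\}$. Fix any non-responsive strategies of the other agents.

Every surplus in (7) was nonnegative and weakly increases, so the new strategy is admissible. Only column $i$ of each table changes, and its entries weakly increase. By monotonicity, every $\pi_t(i;r^y)$ weakly increases too.

At any history with $a_{i,t}<a^*_{i,t}$, the surplus increases strictly, because $a^*_{i,t}$ is the smallest maximizer. That history has positive probability under her belief, and $\pi_t(i;r^y)\ge(1-1/T)\gamma>0$. Hence (7) increases strictly, and the original strategy is strictly dominated.

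The admissible strategy sets are nonempty and compact. The payoffs are continuous, because $\pi_t(i;r)$ is a polynomial in $r$. A game with compact metric strategy sets and continuous payoffs has a mixed equilibrium (Glicksberg, 1952). Every equilibrium gives probability zero to strictly dominated strategies, so Part 2 applies to almost every realized profile. ∎

### D.2 Proof of Theorem 5.2

We use the change-of-measure argument of Auer et al. (2002). For $0<\epsilon\le\frac12$, the KL divergence between signs with means $-\epsilon$ and $\epsilon$ is $\epsilon\ln\frac{1+\epsilon}{1-\epsilon}\le3\epsilon^2$. Let $T_j$ be the number of rounds in which agent $j$ is hired.

**Part 1.** Set $\epsilon=\frac{1-\alpha}5\sqrt{k/T}$. Let effort be free and irrelevant, let returns be signs, and take $\mathcal Y=\{0,\dots,k\}$. In state $i\ge1$, agent $i$ has mean $\epsilon$ and all other agents have mean $-\epsilon$. In state $0$, all means are $1$. The agents believe that the states are i.i.d. with full support and that state $0$ has probability $\frac12$. Every strategy is then admissible.

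Let $Q_i$ be the law of the interaction when every state equals $i$. Let $Q$ be its law when all agents have mean $-\epsilon$. Choose $i$ to minimize $\mathbb E_QT_i$, and put
$$
S=T_i-\sum_{j\in[k]\setminus\{i\}}T_j\in[-T,T].
$$
Then $\mathbb E_QT_i\le T/k$, and $\mathbb E_QS\le0$ because $k\ge2$. The chain rule gives $\mathrm{KL}(Q\|Q_i)\le3\epsilon^2T/k$. By Pinsker's inequality,
$$
\mathbb E_{Q_i}S\le2T\sqrt{\frac{3\epsilon^2T}{2k}}\le\frac{(1-\alpha)T}2 .
$$
Payments are nonnegative, so the principal's expected profit is at most $\epsilon\,\mathbb E_{Q_i}S$. The benchmark is $(1-\alpha)\epsilon T$. The policy regret is therefore at least $(1-\alpha)\epsilon T/2=(1-\alpha)^2\sqrt{kT}/10$.

**Part 2.** Set $\epsilon=4B/T\le\frac12$. Under $Q_\pm$, agent $1$ returns signs with mean $\pm\epsilon$, and all other agents return $0$. The regret bound forces $\mathbb E_{Q_+}T_1\ge3T/4$ and $\mathbb E_{Q_-}T_1\le T/4$. So the total variation distance between $Q_-$ and $Q_+$ is at least $\frac12$. Pinsker's inequality and the chain rule give
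$$
\tfrac12\le\mathrm{KL}(Q_-\|Q_+)\le3\epsilon^2\,\mathbb E_{Q_-}T_1 .
$$
Under $Q_-$, agent $1$'s expected payment is $D-\epsilon\,\mathbb E_{Q_-}T_1$, and it must be nonnegative. Hence $D\ge1/(6\epsilon)=T/(24B)$. ∎
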